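# A Direct Proof that k-WL Lifts k-Local Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programming (LP) relaxations of MAP inference grow quickly with their order, but symmetric models allow many of their variables to be merged. Mladenov, Globerson and Kersting showed that in any k-local LP one may merge all variables to which the k-dimensional Weisfeiler-Lehman algorithm (k-WL) gives the same color. Their proof rests on two theorems of Atserias and Maneva about Sherali-Adams relaxations of graph isomorphism. We give a proof of about a page that starts from the definitions and invokes no outside theorem. A single counting identity shows that averaging over color classes commutes with the constraint matrix, and the theorem follows. The argument also applies to the coarser partition computed by oblivious k-WL.

## 1 Introduction

Large probabilistic models are often assembled from a few repeated parts. Lifted inference saves work by treating such parts together. When inference is done through an LP relaxation, this means forcing groups of variables to be equal, and one must prove that doing so leaves the optimum unchanged. For orbits of automorphisms [3] this is easy: average an optimal solution over the group. No polynomial algorithm for computing orbits is known, however, so one would like to use partitions obtained by color passing instead [2].

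Mladenov, Globerson and Kersting [1] (see also [13]) proved a general theorem of this kind. If an LP is *k-local* in a graph G, then the k-WL partition of the k-tuples of G lifts it. Since there may be no group to average over, they appeal to the two main results of Atserias and Maneva [4]. The first turns the k-WL coloring into a solution of a Sherali-Adams (SA) relaxation of graph isomorphism; Grohe and Otto [5] gave a simplified account of this correspondence. The second says that such solutions transport feasible points of k-local LPs. The difficulty of the lifting theorem lies in these two results.

A second line of work starts from the LP itself. Grohe *et al.* [6] showed that every equitable partition of an LP lifts it. This leaves the task of showing that a coloring computed on G is equitable for the LP. Arvind *et al.* [7] treat the corresponding invariance question for packing LPs. Their general argument, by logical interpretation on k-tuples, requires (2k−1)-WL, and they obtain better bounds by arguments specific to packing. Butti and Dalmau [8] treat SA relaxations of constraint satisfaction, using an auxiliary structure on tuples and homomorphism counts.

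Our contribution is a direct proof for all k-local LPs. It comes from one observation. If the constraint indexed by a tuple **u** involves the variable indexed by **v**, then the new vertices of **v** fit into the positions where **u** repeats itself. Overwriting those positions loses nothing of **u**, and overwriting a position is exactly the operation that k-WL counts. The proof therefore needs no isomorphism LP, no SA hierarchy, no counting logic and no second graph.

The other ingredients are known. Lemma 1 below is folklore. Describing coefficients by equality and atomic types is due to [4]. The final averaging step is the standard argument for equitable partitions, as in [6], and the factorization of the averaging matrix is that of [1]. Operators that respect WL colors have also been studied in [9, 10]. We reprove everything we use. What we add is Lemma 2, which takes the place of both theorems of [4].

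## 2 Background

We first fix notation for tuples, and then recall k-WL, local LPs and MAP relaxations.

### 2.1 Tuples and Color-passing

Let $G=(V,E,C)$ be a finite graph with colored vertices and edges, and let $[k]=\{1,\dots,k\}$. We write $\mathbf{uv}$ for the concatenation of two tuples of vertices, and $|\mathbf u|$ for the number of distinct entries of $\mathbf u$. Replacing the $j$-th entry of $\mathbf u$ by a vertex $g$ gives $\mathbf u[j\leftarrow g]$. For any map $\alpha:[m]\to[k]$ and $\mathbf u\in V^k$, put $\mathbf u\alpha=(u_{\alpha(1)},\dots,u_{\alpha(m)})$.

**Definition 1** *The type of a tuple records which positions hold equal vertices, which hold adjacent vertices, and the colors of these vertices and edges.*

This is the pair (etp, atp) of [1]. Note that the type of $\mathbf u$ determines the type of $\mathbf u\alpha$.

For $k\ge2$, k-WL [11] computes equivalence relations $\sim_0,\sim_1,\dots$ on $V^k$. Tuples are related by $\sim_0$ if they have the same type. Next, $\mathbf u\sim_{r+1}\mathbf u'$ holds if and only if $\mathbf u\sim_r\mathbf u'$ and there is a bijection $\pi:V\to V$ with

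$$\mathbf u[j\leftarrow g]\ \sim_r\ \mathbf u'[j\leftarrow\pi(g)]\qquad\text{for all } g\in V,\ j\in[k]. \tag{1}$$

The bijection expresses the usual equality of multisets of colors.¹ The relations eventually stop changing, and we call the final one $\sim$. Thus tuples $\mathbf u\sim\mathbf u'$ have the same type and satisfy (1) with $\sim$ in place of $\sim_r$. For $k=1$, the relation $\sim$ is the result of ordinary color passing started from the types.

> ¹ The update rule in [1] does not list the condition $\mathbf u\sim_r\mathbf u'$, but (1) implies it. Inductively, $\sim_r$ preserves types. Taking $g=u_1$ and $j=2$ then forces $\pi(u_1)=u'_1$, and taking $j=1$ gives $\mathbf u\sim_r\mathbf u'$.

### 2.2 Local Linear Programs

We write $(A,\mathbf b,\mathbf c)$ for the LP that minimizes $\mathbf c^T\mathbf x$ subject to $A\mathbf x\le\mathbf b$.

**Definition 2** *A matrix $M\in\mathbb R^{V^k\times V^k}$ is k-local if $M_{\mathbf u,\mathbf v}$ depends only on the type of $\mathbf{uv}$ and is zero when $|\mathbf{uv}|>k$. A vector in $\mathbb R^{V^k}$ is local if its entry at $\mathbf u$ depends only on the type of $\mathbf u$. An LP is k-local in G if its cost vector is local and its constraints consist of blocks $A_s\mathbf x\le\mathbf b_s$, with each $A_s$ k-local and each $\mathbf b_s$ local.*

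Every LP generated by a k-local procedure in the sense of [1, Definition 5] has this form, with one block for each basic procedure. The definition treats rows and columns alike, so the transpose of a k-local matrix is k-local.

### 2.3 MAP Relaxations

MAP inference in an Ising model on $G$ maximizes $\sum_i\theta_iz_i+\sum_{ij\in E}\theta_{ij}z_iz_j$ over $\mathbf z\in\{0,1\}^V$. Call $K\subseteq V$ *admissible* if $|K|\le k$, or if $|K|=k+1$ and $K$ contains an edge. The level-k SA relaxation, k-MAP-LP, has a variable $\mu_K$ for each nonempty admissible $K$, and $\mu_\emptyset=1$. It maximizes $\sum_i\theta_i\mu_{\{i\}}+\sum_{ij\in E}\theta_{ij}\mu_{\{i,j\}}$ subject to

$$\sum_{L\subseteq J}(-1)^{|L|}\mu_{I\cup L}\ \ge\ 0\qquad\text{for all disjoint } I,J \text{ with } I\cup J \text{ admissible}. \tag{2}$$

The left side is the linearization of $\prod_{i\in I}z_i\prod_{j\in J}(1-z_j)$. These LPs are needed only in Section 3.3.

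## 3 Lifting k-Local LPs

We now state the lifting theorem, followed by a sharpening and the application to MAP inference.

### 3.1 Lifting by k-WL

Let $W_1,\dots,W_P$ be the classes of $\sim$. Their characteristic matrix $\widehat X\in\mathbb R^{V^k\times P}$ has $\widehat X_{\mathbf u,i}=|W_i|^{-1/2}$ if $\mathbf u\in W_i$, and zeros elsewhere.

**Theorem 1** ([1, Theorem 1]) *Let $k\ge1$, let $\mathcal L=(A,\mathbf b,\mathbf c)$ be k-local in $G$, and let $\mathcal L'=(A\widehat X,\mathbf b,\widehat X^T\mathbf c)$, an LP in $P$ variables.*

**(A)** *If $\mathbf y$ is feasible for $\mathcal L'$, then $\widehat X\mathbf y$ is feasible for $\mathcal L$ and has the same cost.*

**(B)** *If $\mathbf y^*$ is optimal for $\mathcal L'$, then $\widehat X\mathbf y^*$ is optimal for $\mathcal L$.*

**(C)** *If $\mathbf x$ is feasible for $\mathcal L$, then $\widehat X^T\mathbf x$ is feasible for $\mathcal L'$ and has the same cost.*

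**Proof** Given in Appendix (A). □

Parts (A) and (B) are the statement of [1]. Part (C) shows in addition that the two LPs are infeasible together and unbounded together. The proof also covers LPs indexed by tuples of length at most $k$, as well as directed graphs and hypergraphs; see the remark that follows it.

### 3.2 Lifting by a Coarser Partition

The proof never uses the fact that one bijection in (1) serves all positions. Allowing a separate bijection $\pi_j$ for each position $j$ gives the algorithm known as *oblivious* k-WL, which distinguishes the same graphs as (k−1)-WL [12]. The *averaging matrix* of a partition replaces each entry of a vector by the mean over its class.

**Theorem 2** *Let $k\ge2$. Theorem 1 remains true for the oblivious k-WL partition. Moreover, this is the coarsest partition of $V^k$ whose averaging matrix commutes with every k-local matrix.*

**Proof** Given in Appendix (B). □

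A corresponding saving of one dimension was known for particular families of LPs, such as fractional matching [7] and the relaxations in [8].

### 3.3 Lifting MAP Relaxations

To apply these theorems to inference, color the vertices and edges of $G$ by their parameters $\theta$. The following is Theorem 2 of [1]. We spell out their encoding so that the application is self-contained.

**Proposition 3** *With its variables indexed by $(k+1)$-tuples, k-MAP-LP is $(k+1)$-local in $G$.*

**Proof** Given in Appendix (C). □

Hence k-MAP-LP is lifted by (k+1)-WL, and already by oblivious (k+1)-WL.

## 4 Illustration

We first illustrate the count used in the proof. Let $k=3$ and $\mathbf u=(a,a,b)$ with $a\ne b$. The second position is spare, so consider the tuples $\mathbf w=(a,g,b)$ with $g\in V$. Every variable in row $\mathbf u$ of a 3-local matrix is indexed by some $\mathbf w\beta$ with $\beta:[3]\to[3]$. The tuple $(g,g,b)$ with $g\notin\{a,b\}$ arises from one pair $(\mathbf w,\beta)$, whereas $(b,b,b)$ arises from $|V|+7$ pairs. These multiplicities depend on which entries are equal, but not on the edges or colors of $G$. The proof divides by them without having to compute them.

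To compare the partitions, let $G$ be the disjoint union of a triangle and a 4-cycle, uniformly colored. A 2-local LP has 49 variables. The 2-WL partition has seven classes: two within the triangle, three within the 4-cycle, and two between them. Since $G$ is regular, oblivious 2-WL stops at the three types "equal", "adjacent" and "neither". By Theorem 2, three variables suffice.

## 5 Conclusions

Locality means that a constraint and any one of its variables fit together in a single k-tuple. This alone makes the k-WL partition equitable for the LP, and lifting then follows by averaging. Seen this way, the theorem of [1] is independent of the theory of SA relaxations of isomorphism, and oblivious k-WL is precisely the refinement that the averaging argument requires.

## 6 Appendix

### (A) Proof of Theorem 1

We first check that rearranging entries respects colors.

**Lemma 1** *If $\mathbf u\sim\mathbf u'$, then $\mathbf u\alpha\sim\mathbf u'\alpha$ for every map $\alpha:[k]\to[k]$.*

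**Proof** This is trivial for $k=1$. For $k\ge2$ we prove it for each $\sim_r$ by induction, the case $r=0$ being clear. Let $\pi$ witness $\mathbf u\sim_{r+1}\mathbf u'$. By induction, $\mathbf u\alpha\sim_r\mathbf u'\alpha$. Given $i\in[k]$, choose $j\in[k]$ different from the $k-1$ values $\alpha(l)$, $l\ne i$. Let $\gamma$ agree with $\alpha$ except that $\gamma(i)=j$. By (1) and induction, for every $g\in V$,

$$(\mathbf u\alpha)[i\leftarrow g]=(\mathbf u[j\leftarrow g])\gamma\ \sim_r\ (\mathbf u'[j\leftarrow\pi(g)])\gamma=(\mathbf u'\alpha)[i\leftarrow\pi(g)].$$

So $\pi$ also witnesses $\mathbf u\alpha\sim_{r+1}\mathbf u'\alpha$. □

Let $U\subseteq\mathbb R^{V^k}$ be the space of vectors that are constant on each class of $\sim$.

**Lemma 2** *If $M$ is k-local and $\mathbf x\in U$, then $M\mathbf x\in U$.*

**Proof** Call a position of $\mathbf u$ *spare* if its entry already occurs at an earlier position. Let $B(\mathbf u)$ be the set of k-tuples that agree with $\mathbf u$ outside the spare positions. There are $k-|\mathbf u|$ spare positions, so $|\mathbf{uv}|\le k$ holds if and only if $\mathbf v=\mathbf w\beta$ for some $\mathbf w\in B(\mathbf u)$ and $\beta:[k]\to[k]$. Let $N(\mathbf u,\mathbf v)$ be the number of such pairs $(\mathbf w,\beta)$. This number is unchanged when any permutation of $V$ is applied to $\mathbf{uv}$, so it depends only on which entries of $\mathbf{uv}$ are equal. Since $M_{\mathbf u,\mathbf v}=0$ when $|\mathbf{uv}|>k$,

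$$(M\mathbf x)_{\mathbf u}=\sum_{\mathbf w\in B(\mathbf u)}\ \sum_{\beta:[k]\to[k]}\frac{M_{\mathbf u,\mathbf w\beta}}{N(\mathbf u,\mathbf w\beta)}\,x_{\mathbf w\beta}. \tag{3}$$

Now let $\mathbf u\sim\mathbf u'$. The two tuples have the same spare positions. Overwrite these one at a time, each time matching the new entries by the bijection that (1) supplies for the current pair of tuples. This gives a bijection $\mathbf w\mapsto\mathbf w'$ from $B(\mathbf u)$ to $B(\mathbf u')$ with $\mathbf w\sim\mathbf w'$.

Under this bijection, the sums (3) for $\mathbf u$ and $\mathbf u'$ agree term by term. Indeed, $x_{\mathbf w\beta}=x_{\mathbf w'\beta}$ by Lemma 1. Further, $\mathbf u=\mathbf w\alpha$ and $\mathbf u'=\mathbf w'\alpha$, where $\alpha(i)$ is the first position of $\mathbf u$ that holds $u_i$. As $\mathbf w$ and $\mathbf w'$ have the same type, so do the concatenations $\mathbf u(\mathbf w\beta)$ and $\mathbf u'(\mathbf w'\beta)$. Hence the values of $M$ and of $N$ agree as well. □

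We can now prove the theorem. The averaging matrix $X=\widehat X\widehat X^T$ has nonnegative entries and is the orthogonal projection onto $U$. For a k-local matrix $M$, Lemma 2 gives $MX=XMX$. Applying this to $M^T$ and transposing gives $XM=XMX$. Hence $MX=XM$.

Local vectors lie in $U$ and are fixed by $X$. So for every feasible $\mathbf x$ and every block $s$,

$$A_sX\mathbf x=XA_s\mathbf x\le X\mathbf b_s=\mathbf b_s,\qquad \mathbf c^TX\mathbf x=\mathbf c^T\mathbf x .$$

Since $X\mathbf x=\widehat X(\widehat X^T\mathbf x)$, this is (C). Part (A) is immediate from the definition of $\mathcal L'$. For (B), the point $\widehat X\mathbf y^*$ is feasible and has the cost of $\mathbf y^*$ by (A), and no feasible point of $\mathcal L$ is cheaper by (C). □

**Remark** All we used about types is that they record equalities and that the type of $\mathbf w$ determines that of $\mathbf w\alpha$. So $G$ may be any finite relational structure.

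The LP may also be indexed by all tuples of length at most $k$, as in the appendix of [1], with coefficients allowed to depend on the lengths. Pad a nonempty tuple $\mathbf u$ to a k-tuple $\bar{\mathbf u}$ by repeating its last entry. Give two tuples the same color if they have equal lengths and $\sim$-equivalent paddings; the empty tuple, if present, is a class by itself. In Lemma 2, use $B(\bar{\mathbf u})$ and let $\beta$ range over all maps $[\ell]\to[k]$ for the permitted lengths $\ell$. For $\ell\ge1$, the padding of $\mathbf w\beta$ is $\mathbf w\bar\beta$, where $\bar\beta$ repeats the last value of $\beta$. So Lemma 1 still applies, and the rest of the proof is unchanged.

### (B) Proof of Theorem 2

Here $\sim_r$ denotes the rounds of oblivious k-WL. In Lemma 1, the index $j$ depends only on $\alpha$ and $i$, so $\pi_j$ serves as the bijection for position $i$. Lemma 2 overwrites one position at a time. Hence Appendix (A) applies, and gives both the commutation and the lifting.

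Conversely, let $\mathcal Q$ be a partition whose averaging matrix commutes with all k-local matrices. These matrices then preserve the space $U'$ of vectors constant on the classes of $\mathcal Q$. We show by induction that $\mathcal Q$ refines every $\sim_r$.

The diagonal 0/1 matrix that selects one type is k-local. Applying it to the all-ones vector shows that the indicator of this type lies in $U'$. So $\mathcal Q$ refines $\sim_0$.

For the step, fix $j\in[k]$ and choose $l\ne j$. Let $S_{\mathbf u,\mathbf v}=1$ if $\mathbf v=\mathbf u[j\leftarrow u_l]$, and $0$ otherwise. Both $S$ and $S^T$ are k-local. The entry $(SS^T)_{\mathbf u,\mathbf v}$ is 1 if $\mathbf u$ and $\mathbf v$ agree outside position $j$, and 0 otherwise. Thus

$$(SS^T\mathbf x)_{\mathbf u}=\sum_{g\in V}x_{\mathbf u[j\leftarrow g]}.$$

If $\mathcal Q$ refines $\sim_r$, then the indicator $\mathbf x$ of any $\sim_r$-class lies in $U'$, and so does $SS^T\mathbf x$. Two tuples in one class of $\mathcal Q$ therefore have equally many replacements at position $j$ in each $\sim_r$-class. This provides the bijection $\pi_j$, so $\mathcal Q$ refines $\sim_{r+1}$. □

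### (C) Proof of Proposition 3

Let $m=k+1$, and write $\{\mathbf v\}$ for the set of entries of $\mathbf v\in V^m$. The variable $x_{\mathbf v}$ stands for $\mu_{\{\mathbf v\}}$, and is a dummy if this set is not admissible. Any row not specified below is $0\le0$.

For each $\alpha:[m]\to[m]$, take a block whose row $\mathbf u$ is $x_{\mathbf u}-x_{\mathbf u\alpha}\le0$ whenever $\{\mathbf u\alpha\}=\{\mathbf u\}$. Together these blocks say exactly that $x_{\mathbf v}$ depends only on $\{\mathbf v\}$.

For each nonempty $K\subseteq[m]$, fix a map $\alpha_K:[m]\to[m]$ with image $K$. For each pair of disjoint sets $I,J\subseteq[m]$, take a block whose row $\mathbf u$ is

$$-\sum_{L\subseteq J}(-1)^{|L|}\,x_{\mathbf u\alpha_{I\cup L}}\le0$$

whenever the vertices $u_i$, $i\in I\cup J$, are distinct and form an admissible set. A term with $I\cup L=\emptyset$ has the constant 1 in place of the variable and is moved to the right side. These rows are exactly the constraints (2).

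In every block, row $\mathbf u$ involves only tuples $\mathbf v$ with entries from $\mathbf u$, so $|\mathbf{uv}|\le m$. The coefficients are determined by the type of $\mathbf{uv}$, and the right side by the type of $\mathbf u$.

Finally, put $c_{\mathbf v}=-\theta_i$ if $\{\mathbf v\}=\{i\}$, put $c_{\mathbf v}=-\theta_{ij}/(2^m-2)$ if $\{\mathbf v\}$ is an edge $ij$, and put $c_{\mathbf v}=0$ otherwise. Each edge is the entry set of $2^m-2$ tuples, so $\mathbf c^T\mathbf x$ is the negated objective of k-MAP-LP. The vector $\mathbf c$ is local because the colors record $\theta$. □
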